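# The Number of Cutting Planes Needed for Nonconvex Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the valid linear inequalities, in the variables $x_i$ and $y_{ij}=x_ix_j$, that a single relaxation needs in order to bound every quadratic function on $[0,1]^n$ to within $\epsilon$ times its range. For fixed $n\ge4$ and $\epsilon\to0$, this number is $\Theta(\epsilon^{-(n-1)(n+2)/4})$. When $n\to\infty$ and $\epsilon\to0$, at any relative rate, it is $\epsilon^{-(1/4+o(1))n^2}$. Both estimates remain true if the semidefinite constraint and all Boolean quadric inequalities are imposed without being counted.

## 1 Introduction

This article concerns relaxations of the problem

$$
(1.1)\qquad (P)\left|\begin{array}{ll}\text{Minimize}& f(x)=x^TQx+q^Tx\\ \text{Subject to}& x\in B=[0,1]^n,\end{array}\right.
$$

where $Q$ is an arbitrary symmetric matrix. If each product $x_ix_j$ is replaced by an entry $y_{ij}$ of a symmetric matrix $Y$, then (P) becomes the minimization of a linear function $f_L$ over

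$$
QP^C=\mathrm{conv}\{(x,xx^T)\mid x\in B\}.
$$

This is a nonpolyhedral convex body of dimension $D=n(n+3)/2$.

Yajima and Fujie [18] approximate $QP^C$ by polytopes. They start from

$$
QP^0=\{(x,Y)\mid x\in B,\ \ \max(0,x_i+x_j-1)\le y_{ij}\le\min(x_i,x_j)\ \text{ for all } i\le j\}
$$

and add two kinds of cutting planes. The first are clique and cut type inequalities, which are valid for Padberg's Boolean quadric polytope BQP [15]. The second are linear consequences of $Y\succeq xx^T$. Burer and Letchford [4] show that every inequality valid for BQP is valid for $QP^C$. Thus

$$
QP^+=\{(x,Y)\in QP^0\mid Y\succeq xx^T,\ \ (x,(y_{ij})_{i<j})\in \mathrm{BQP}\}
$$

is a relaxation that satisfies all the cuts of [18]. It is exact for $n\le2$ [1] but not for $n=3$ [4], and Anstreicher and Puges [2] give further inequalities.

We ask how far the polyhedral approach can be improved by the best possible choice of inequalities. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $B$. We call a compact set $R\supseteq QP^C$ *$\epsilon$-accurate* if

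$$
(1.2)\qquad \min_R f_L\ \ge\ f_{\min}-\epsilon\,(f_{\max}-f_{\min})\quad\text{for every quadratic } f.
$$

Let $N^0(n,\epsilon)$ be the least number of valid linear inequalities in $(x,Y)$ whose addition makes $QP^0$ $\epsilon$-accurate. Define $N^+(n,\epsilon)$ in the same way for $QP^+$. Clearly $N^+\le N^0$.

We will prove two estimates, each of which holds for both $N=N^0$ and $N=N^+$:

$$
(1.3)\qquad N(n,\epsilon)=\Theta\big(\epsilon^{-(n-1)(n+2)/4}\big)\qquad\text{for fixed } n\ge4,\text{ as }\epsilon\to0,
$$

$$
(1.4)\qquad N(n,\epsilon)=\epsilon^{-(1/4+o(1))\,n^2}\qquad\text{as }\min(n,1/\epsilon)\to\infty .
$$

In these regimes, the infinitely many inequalities defining $QP^+$ do not change the estimate. The exponent in (1.4) agrees, to leading order, with that of a Euclidean ball of dimension $D$. In contrast, $O(1/\epsilon)^{n/2}$ inequalities suffice if auxiliary variables are allowed.

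The numbers $N^0$ and $N^+$ measure a list of inequalities fixed before $f$ is known, such as the pool from which a cutting plane algorithm draws. They do not count the cuts used on a single instance. Our lower bounds also apply to any pool with which the stopping test of [18],

$$
f(x^*)-\epsilon|f(x^*)|\le\min_R f_L\quad\text{for some }x^*\in B,
$$

can be met on every instance. Indeed, $f(0)=0$ gives $|f_{\min}|\le f_{\max}-f_{\min}$, so for $\epsilon<1$ this test implies (1.2). We do not claim that the range of $\epsilon$ in our theorems includes the value $0.01$ used in [18].

The closest earlier result is due to Zhang and Wang [19]. For $n\ge4$, they show that the semidefinite constraint and any $M$ valid inequalities leave a gap $\Omega(n/(M+1)^2)$ on some submodular instance with bounded coefficients. They show separately that the BQP inequalities leave a gap. For fixed $n$, their first bound requires $\Omega(\epsilon^{-1/2})$ inequalities. For general objectives, (1.3) gives the exact exponent, which is already $9/2$ when $n=4$.

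Lower bounds for extended formulations of related sets appear in [3, 11, 12]. Because of the upper bound with auxiliary variables mentioned above, bounds of that kind cannot give an exponent of order $n^2$. Our construction for (1.3) is modelled on Hildebrand's extremal copositive matrices [9]. The use of packings at scale $\sqrt\epsilon$ is classical; see Dudley [5].

Section 2 gives the notation and two basic lemmas. In Section 3 we prove (1.3) and determine how many real parameters an exact family of cuts must have. Section 4 proves (1.4), by a different construction whose constants do not depend on $n$.

## 2 Basic Results and Notation

A *quadratic* is a polynomial $g$ of degree at most two, and $g_L$ is the affine function of $(x,Y)$ obtained by linearizing it. We call $g$ *valid* if $g\ge0$ on $B$. The valid linear inequalities for $QP^C$ are exactly the inequalities $g_L\ge0$ with $g$ valid. We say that $g$ *cuts off* a point $w$ if $g_L(w)<0$. Note that $Y\succeq xx^T$ holds if and only if no square of an affine function cuts off $(x,Y)$.

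We write $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a quadratic. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Frobenius norms, and $\langle A,U\rangle=\operatorname{tr}A^TU$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.1** *Let $(x,Y)\in QP^C$, and let $\Lambda$ be a nonnegative diagonal matrix with $Y-\Lambda\succeq xx^T$. Then $(x,Y-\Lambda)\in QP^+$.*

**Proof** Round the coordinates of a point of $B$ to $0$ or $1$, independently and without bias. This preserves the expectations of $x_i$ and of $x_ix_j$ for $i<j$. Hence $(x,(y_{ij})_{i<j})\in\mathrm{BQP}$, as in [4].

Subtracting $\Lambda$ leaves these coordinates unchanged and preserves $y_{ii}\le x_i$. The remaining constraints hold because the new diagonal entries are at least $x_i^2\ge\max(0,2x_i-1)$. □

Both lower bounds use the following counting argument.

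**Lemma 2.2** *Suppose that a point $w_\theta\in QP^+$ and a valid quadratic $f_\theta$ are given for each $\theta$ in a probability space, and that*

$$
(2.5)\qquad (f_\theta)_L(w_\theta)<-\epsilon\max_B f_\theta .
$$

*Suppose also that, for every valid $g$, the set $\{\theta\mid g\text{ cuts off }w_\theta\}$ is contained in an event of probability at most $\pi$. Then $N^+(n,\epsilon)\ge1/\pi$.*

**Proof** For a valid $f$, the right side of (1.2) is at least $-\epsilon f_{\max}$. An $\epsilon$-accurate set therefore contains no $w_\theta$. So the events belonging to the added inequalities cover the whole space. □

## 3 Cutting Planes in Fixed Dimension

In this section $n\ge4$ is fixed, constants may depend on $n$, and

$$
p=\frac{n(n+1)}2-1=\frac{(n-1)(n+2)}2 .
$$

Let $\mathcal P$ be the set of valid quadratics with $\int_Bg=1$. It is compact, convex and semialgebraic. The set $\mathcal E$ of its extreme points is semialgebraic as well.

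**Lemma 3.3** *The dimension of $\mathcal E$ is at most $p$.*

**Proof** For $g\in\mathcal E$, let $Z(g)$ be the set of zeros of $g$ in $B$.

Suppose first that a nonzero affine function $\ell$ vanishes on $Z(g)$. We claim that $g-\tau\ell^2$ is valid for some $\tau>0$. The copositive version of this claim is [8, Lemma 4.3].

If the claim fails, take $\tau_i\downarrow0$. Each $g_i=g-\tau_i\ell^2$ has a negative minimum on $B$. Choose a minimizer $x^i$ in a face of least dimension. After passing to a subsequence, this face is always the same face $F$, and $x^i\to x^*$.

The gradient of $g_i$ along $F$ vanishes at $x^i$. Its Hessian along $F$ is positive definite, since a null direction would lead to a minimizer in a smaller face. In the limit, $g(x^*)=0$ and the gradient of $g$ along $F$ vanishes at $x^*$. Hence $\ell(x^*)=0$, and $x^*$ is also a stationary point of $g_i$ on the affine hull of $F$. This gives $x^i=x^*$ and $g_i(x^i)=0$, a contradiction.

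The claim and extremality imply that $g$ is a multiple of $\ell^2$. Such elements of $\mathcal P$ form a set of dimension $n\le p$.

Now consider those $g\in\mathcal E$ for which $\mathrm{conv}\,Z(g)$ has nonempty interior, and let $\mathcal C$ be the set of their positive multiples. Suppose that distinct $g,g'\in\mathcal C$ have the same quadratic part. Then $g-g'$ is a nonzero affine function, nonpositive on $Z(g)$ and nonnegative on $Z(g')$. Thus $\mathrm{conv}\,Z(g)$ and $\mathrm{conv}\,Z(g')$ have disjoint interiors.

The map sending $g\in\mathcal C$ to its quadratic part therefore has countable fibers. The fibers are semialgebraic, so they are finite. Hence $\dim\mathcal C\le n(n+1)/2$, and normalization removes one dimension. □

Let $z\in B$ be a zero of a valid $g$, and let $F$ be the smallest face of $B$ containing $z$. We call $z$ *nondegenerate* if the Hessian of $g$ along $F$ is positive definite and the inward derivative at $z$ is positive in each coordinate fixed on $F$.

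In every odd order at least five, Hildebrand [9] constructs extremal copositive matrices whose zeros lie on consecutive pairs of facets in a cycle. He also shows that, in even order, a matrix with only these zeros is never extremal. We replace the cycle by a path containing two pairs of opposite facets of the box. This works for both parities.

**Lemma 3.4** *There is a valid quadratic $g^*$ with exactly $n+1$ zeros $z_1,\dots,z_{n+1}$ in $B$. They lie in the relative interiors of faces $F_1,\dots,F_{n+1}$ of dimension $n-2$, and the following hold.*

*(a) The zeros are affinely independent.*

*(b) Each zero is nondegenerate.*

*(c) A quadratic whose value and whose gradient along $F_j$ vanish at $z_j$, for every $j$, is a multiple of $g^*$.*

**Proof** Put $r=n+1$.

*Step 1: a planar section of the box.* Place points $s_1,\dots,s_r$ in counterclockwise order on the unit circle. The first five have angles $0^\circ,36^\circ,144^\circ,252^\circ,288^\circ$, and any others lie between $288^\circ$ and $360^\circ$. Choose $s_*$ in the interior of the small circular segment cut off by $[s_r,s_1]$.

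Let $\Pi$ be the convex polygon with these $r+1$ vertices. Its edges are

$$
\Gamma_0=[s_*,s_1],\qquad \Gamma_j=[s_j,s_{j+1}]\ \ (1\le j<r),\qquad \Gamma_r=[s_r,s_*].
$$

The choice of angles makes $\Gamma_1$ parallel to $\Gamma_3$, and $\Gamma_2$ parallel to $\Gamma_4$. Set

$$
\ell_1=x_1,\quad \ell_2=x_2,\quad \ell_3=1-x_1,\quad \ell_4=1-x_2,\quad (\ell_0,\ell_5,\dots,\ell_r)=(x_3,\dots,x_n).
$$

There is an injective affine map $T:\mathbb R^2\to\mathbb R^n$ such that each $\ell_j\circ T$ vanishes on $\Gamma_j$ and is positive on the rest of $\Pi$. By scaling, we may assume that $x_3,\dots,x_n<1$ on $T(\Pi)$. Then $T^{-1}(B)=\Pi$, and $T(s_j)$ lies in the relative interior of

$$
F_j=\{x\in B\mid \ell_{j-1}(x)=\ell_j(x)=0\}.
$$

For the rest of the proof we use homogeneous coordinates, so every point receives a leading coordinate $1$. Affine functions on $\mathbb R^n$ become vectors in $\mathbb R^r$, quadratics become symmetric $r\times r$ matrices, and $T$ becomes an $r\times3$ matrix. Let $J=\mathrm{diag}(1,-1,-1)$, and let $L_j$ be the $r\times2$ matrix with columns $\ell_{j-1},\ell_j$.

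The vector $Js_j$ represents the tangent line to the circle at $s_j$. As an affine function it vanishes at $s_j$ and is positive on the rest of $\Pi$. Hence

$$
Js_j=T^T\mu_j,\qquad\text{where}\quad \mu_j=L_j\alpha_j,\quad \alpha_j=(a_j,b_j)^T,\quad a_j,b_j>0 .
$$

We check that $\mu_1,\dots,\mu_r$ form a basis. Up to a factor, the only linear relation among $\ell_0,\dots,\ell_r$ is $\ell_1-\ell_2+\ell_3-\ell_4=0$. Thus $\sum_j\xi_j\mu_j=0$ implies, for some $\theta$,

$$
(a_1\xi_1,\ b_1\xi_1+a_2\xi_2,\ \dots,\ b_{r-1}\xi_{r-1}+a_r\xi_r,\ b_r\xi_r)=\theta\,(0,1,-1,1,-1,0,\dots,0).
$$

Reading from the two ends gives $\xi_1=0$ and $\xi_5=\dots=\xi_r=0$. If $\theta>0$, then successively $\xi_2>0$, $\xi_3<0$ and $\xi_4>0$, which contradicts $b_4\xi_4=-\theta$. The case $\theta<0$ is symmetric. So $\theta=0$, and then $\xi=0$.

*Step 2: a perturbation.* Let $G_0=TJT^T$. Since $G_0\mu_j=Ts_j$, the $2\times2$ matrix $L_j^TG_0L_j$ has $\alpha_j$ in its kernel. Its diagonal entries are negative, because every edge of $\Pi$ meets the open unit disc.

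It follows that the largest eigenvalue of $L_j^TGL_j$ is a smooth function of the symmetric matrix $G$ near $G_0$. At $G_0$ its value is $0$ and its differential is $H\mapsto\mu_j^TH\mu_j/|\alpha_j|^2$. These $r$ differentials are linearly independent by Step 1. They all vanish on the symmetric matrix $H$ defined by

$$
\mu_j^TH\mu_j=0,\qquad \mu_i^TH\mu_j=-1\quad(i\ne j).
$$

The implicit function theorem now gives a curve $G_t=G_0+tH+O(t^2)$ and vectors $\alpha_j(t)\to\alpha_j$ with $L_j^TG_tL_j\alpha_j(t)=0$. Put

$$
z_j=G_tL_j\alpha_j(t),
$$

with $\alpha_j(t)$ scaled so that $z_j$ has leading coordinate $1$. Then $L_j^Tz_j=0$ and $z_j\to Ts_j$. So $z_j$ lies in the relative interior of $F_j$ for small $t$.

Let $W$ be the range of $T$. If $v=\sum\xi_j\mu_j\in W^\perp$, then $\sum\xi_js_j=0$. In particular $\sum\xi_j=0$, so $v^THv=\sum\xi_j^2$. Thus the form $H$ restricts to a positive definite form $H_\perp$ on $W^\perp$.

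Let $G_W$ be the invertible restriction of $G_0$ to $W$. For small $t>0$, block inversion with respect to $W\oplus W^\perp$ gives

$$
G_t^{-1}=\begin{bmatrix}G_W^{-1}+O(t)&O(1)\\ O(1)&t^{-1}H_\perp^{-1}+O(1)\end{bmatrix}.
$$

Write a vector as $v=Ts+v'$, with $s\in\mathbb R^3$ and $v'\in W^\perp$. Absorbing the cross term, we obtain

$$
(3.6)\qquad v^TG_t^{-1}v\ \ge\ s^TJs-Ct|v|^2+c|v'|^2/t .
$$

We take $g^*(x)=x^TG_t^{-1}x$ for a sufficiently small $t>0$. Since $G_t^{-1}z_j=L_j\alpha_j(t)$, we have $g^*(z_j)=0$. The vectors $L_j\alpha_j(t)$ remain a basis, which proves (a).

*Step 3: validity.* For $x\in B$, put $h=x-z_j$ and $\rho=\ell_{j-1}(x)+\ell_j(x)$. The map $h\mapsto(L_j^Th,h')$ is injective on vectors with leading coordinate $0$, because $\Gamma_{j-1}$ and $\Gamma_j$ are not parallel. Hence $|h|\le C(\rho+|h'|)$, and (3.6) gives

$$
g^*(x)=2\alpha_j(t)^TL_j^Tx+h^TG_t^{-1}h\ \ge\ c\rho+c|h'|^2/t-C(\rho^2+|h'|^2).
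$$

For small $t$ this proves (b). It also shows that $g^*(x)>0$ for all $x\in B\setminus\{z_j\}$ in a neighborhood of $Ts_j$ that does not depend on $t$.

Outside these neighborhoods, $g^*>0$ on $B$ for small $t$. Otherwise, by (3.6), points with $g^*\le0$ would accumulate as $t\to0$ at some $Ts$ with $s\in\Pi$ and $s^TJs\le0$. The only such points are $Ts_1,\dots,Ts_r$.

*Step 4: property (c).* The matrix $A$ of a quadratic as in (c) satisfies $Az_j=L_j\beta_j$ for some $\beta_j\in\mathbb R^2$. By (a), the vectors $\beta_j$ determine $A$. Symmetry of $A$ gives

$$
(3.7)\qquad z_i^TL_j\beta_j=z_j^TL_i\beta_i\qquad\text{for all } i,j.
$$

It suffices to show that the solution space of (3.7) has dimension at most one. Rank cannot drop under a small perturbation, so we may check this at $t=0$, where $z_j=Ts_j$.

Put $\gamma_j=T^TL_j\beta_j$, so that $s_i^T\gamma_j=s_j^T\gamma_i$. The $s_i$ span $\mathbb R^3$, so every linear relation among the $s_j$ also holds among the $\gamma_j$. Hence $\gamma_j=Ss_j$ for a $3\times3$ matrix $S$, which must be symmetric. Moreover $s_j^TSs_j=0$ for all $j$.

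Five points of a circle lie on no other conic, so $S$ is a multiple of $J$. Finally, $S$ determines every $\beta_j$, because $T^TL_j$ has rank two. □

**Theorem 3.5 (Fixed Dimension)** *For every $n\ge4$ there are positive constants $c_n,C_n,\epsilon_n$ such that, for $0<\epsilon\le\epsilon_n$,*

$$
c_n\,\epsilon^{-(n-1)(n+2)/4}\ \le\ N^+(n,\epsilon)\ \le\ N^0(n,\epsilon)\ \le\ C_n\,\epsilon^{-(n-1)(n+2)/4}.
$$

**Proof** *Upper bound.* We use the Yomdin–Gromov parametrization theorem ([6]; see also [16]). It states that a bounded semialgebraic set of dimension at most $p$ is the union of the images of finitely many $C^2$ maps on $(0,1)^p$ with bounded derivatives of order at most two. By Lemma 3.3 it applies to $\mathcal E$. Each of the maps $\phi$ extends to $[0,1]^p$, with values in $\mathcal P$ and with Lipschitz derivative.

Let $\mathcal V$ consist of the values of these maps on a grid of mesh $h$. It has $O(h^{-p})$ elements. Write $t\in[0,1]^p$ as a convex combination $\sum\lambda_vv$ of the corners of its grid cell. Taylor expansion at $t$ gives

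$$
\Big|\phi(t)-\sum\lambda_v\phi(v)\Big|\le Ch^2 .
$$

Thus every element of $\mathcal E$, and hence every $g\in\mathcal P$, is within $Ch^2$ of $\mathrm{conv}\,\mathcal V$.

Add the inequalities given by $\mathcal V$ to the bounded set $QP^0$. On the resulting polytope, $g_L\ge-Ch^2$ for all $g\in\mathcal P$. A nonconstant $f$ satisfies $f-f_{\min}=\lambda g$ with $g\in\mathcal P$ and $0<\lambda\le f_{\max}-f_{\min}$. So the polytope is $Ch^2$-accurate, and we take $h$ of order $\sqrt\epsilon$.

*Lower bound.* Take $g^*$ from Lemma 3.4, scaled so that $|g^*|=1$. By (b), each $g$ near $g^*$ has a unique stationary point $z_j(g)$ on the affine hull of $F_j$. It lies near $z_j$ and depends smoothly on $g$.

For $x\in B$, split $x-z_j(g)$ into components $h$ and $h^\perp$, parallel and orthogonal to $F_j$. By (b),

$$
g(x)-g(z_j(g))\ \ge\ c|h^\perp|+c|h|^2-C|h^\perp|\,(|h|+|h^\perp|).
$$

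The right side is nonnegative in a fixed neighborhood of $z_j$. Away from these neighborhoods, $g$ is positive because $g^*$ is. Therefore $g$ is valid whenever all the values $g(z_j(g))$ vanish.

The map $g\mapsto(g(z_j(g)))_j$ has differential $\dot g\mapsto(\dot g(z_j))_j$ at $g^*$. This differential is onto by (a), and its kernel contains $g^*$. Hence, near $g^*$, the equations

$$
|f|=1,\qquad f(z_j(f))=0\quad(j=1,\dots,n+1)
$$

define a manifold of valid quadratics of dimension $(D+1)-1-(n+1)=p$. Let $\mathcal M$ be a small closed disc around $g^*$ in this manifold, with normalized volume as its probability measure.

Fix a coordinate $i$ that is free on $F_1$. By (b), the coefficient of $x_i^2$ is at least $c$ for all $f\in\mathcal M$. Let $(x,Y)$ be the average of the points $(z_j(f),z_j(f)z_j(f)^T)$. By (a), $Y-xx^T\succeq cI$.

Obtain $w_f$ from $(x,Y)$ by subtracting a small $\delta>0$ from $y_{ii}$. Then $w_f\in QP^+$ by Lemma 2.1, and $f_L(w_f)\le-c\delta$. Thus (2.5) holds when $\delta$ is a suitable constant multiple of $\epsilon$.

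Suppose that a valid $g$ with $|g|=1$ cuts off $w_f$. The values $g(z_j(f))$ are nonnegative and have average at most $C\delta$, so each is at most $C\delta$. A step of length $\sqrt\delta$ from $z_j(f)$, in any direction along $F_j$, stays in $B$. Since $g\ge0$ there, the gradient of $g$ along $F_j$ at $z_j(f)$ has norm at most $C\sqrt\delta$.

Let $\Phi_f$ be the linear map that lists these values and gradients. We have $\Phi_f(f)=0$. By (c) and continuity, $|\Phi_f(\dot g)|\ge c|\dot g|$ for all $\dot g$ orthogonal to $f$, provided that $\mathcal M$ is small. It follows that

$$
(3.8)\qquad \min(|g-f|,\,|g+f|)\le C\sqrt\delta .
$$

For a given $g$, the set of $f\in\mathcal M$ satisfying (3.8) has probability at most $C\delta^{p/2}$. Lemma 2.2 completes the proof. □

The eigenvector cuts used in [18] are squares of affine functions, so they form a family with $n$ real parameters. An exact description needs many more.

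**Corollary 3.6** *Let $n\ge4$. Consider semialgebraic sets $\mathcal V$ of valid quadratics of norm one such that*

$$
QP^C=\{w\in QP^+\mid g_L(w)\ge0\ \text{ for all } g\in\mathcal V\}.
$$

*The least possible dimension of $\mathcal V$ is $(n-1)(n+2)/2$.*

**Proof** The set $\mathcal E$, rescaled, is such a family and has dimension at most $p$. Conversely, $\mathcal V$ must cut off $w_f$ for every $f\in\mathcal M$ and every small $\delta$. Since $-f$ is not valid, (3.8) shows that $f$ lies in the closure of $\mathcal V$. A semialgebraic set has the same dimension as its closure, so $\dim\mathcal V\ge p$. □

## 4 Cutting Planes in High Dimension

Theorem 3.5 gives no information when $n$ grows and $\epsilon$ stays fixed. In Section 4.1 we construct objective functions and test points for which all estimates are uniform in $n$. In Section 4.2 we count the inequalities needed to cut these points off.

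Throughout, $k\ge12$ is a fixed integer, $m$ is twice an odd number, and $n\ge k(m+1)$. Constants may depend on $k$, but not on $m$ or $n$.

### 4.1 Objective Functions and Test Points

We use two published results.

* Gross and Eisert [7]: in every odd dimension there are unitary matrices $U_1,\dots,U_8$ such that $\|\frac18\sum_sU_sZU_s^*\|_2\le\frac{5\sqrt2}8\|Z\|_2$ for all $Z$ of trace zero.
* Ricard [17]: on symmetric matrices, the map $X\mapsto\mathrm{sgn}(X)|X|^{1/2}$ is $\frac12$-Hölder from the unit ball of $\|\cdot\|_1$ to the unit ball of $\|\cdot\|_2$. Its inverse $Z\mapsto Z|Z|$ is Lipschitz between these balls. The constants do not depend on the dimension. Here $|X|=(X^2)^{1/2}$.

The next lemma combines them by a known extrapolation argument, which goes back to Matoušek [13] in the case of graphs.

**Lemma 4.7** *There are orthogonal $m\times m$ matrices $O_1,\dots,O_9$ such that every real symmetric $X$ satisfies*

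$$
(4.9)\qquad \Big\|X-\frac{\operatorname{tr}X}{m}I\Big\|_1\le C\sum_{s=1}^9\|XO_s-O_sX\|_1,
$$

*where $C$ is an absolute constant.*

**Proof** Identify $\mathbb C^{m/2}$ with $\mathbb R^m$. Let $O_1,\dots,O_8$ represent $U_1,\dots,U_8$, and let $O_9$ represent multiplication by $\sqrt{-1}$.

For a real symmetric $Z$ of trace zero, $Z'=(Z+O_9ZO_9^T)/2$ represents a Hermitian matrix of trace zero. We have $\|Z-Z'\|_2=\frac12\|ZO_9-O_9Z\|_2$, and [7] gives $\|Z'\|_2\le C\sum_{s\le8}\|Z'O_s-O_sZ'\|_2$. By the triangle inequality, (4.9) holds with $\|\cdot\|_2$ in place of $\|\cdot\|_1$.

To prove (4.9) itself, we may assume $\operatorname{tr}X=0$ and $\|X\|_1=1$. Let $\kappa$ be the sum on its right side, and let $Z=\mathrm{sgn}(X)|X|^{1/2}$. By [17], $\|Z-O_sZO_s^T\|_2\le C\sqrt\kappa$ for every $s$. Hence $\|Z-\zeta I\|_2\le C\sqrt\kappa$ for $\zeta=\operatorname{tr}Z/m$.

Since $\|\zeta I\|_2\le1$, a second use of [17] gives $\|X-\zeta|\zeta|I\|_1\le C\sqrt\kappa$. Taking traces yields $m\zeta^2\le C\sqrt\kappa$. Thus $1=\|X\|_1\le2C\sqrt\kappa$, which bounds $\kappa$ from below as required. □

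We now consider symmetric matrices with $k\times k$ blocks, each of order $m$.

* $G^0$ has zero diagonal blocks, and all its other blocks equal $-I$.
* $\Delta^0$ has blocks $O_s/12$ in the positions $(2,3+s)$, $s=1,\dots,9$, and their transposes in the symmetric positions. Its other blocks are zero, so $\|\Delta^0\|=1/4$.
* $\mathcal L$ is the space of symmetric matrices supported on the blocks $(i,j)$ with $i\ne j$ and $i,j\ge3$.

Define

$$
\mathcal G=\{G^0+\Delta^0+\Delta\mid \Delta\in\mathcal L,\ \|\Delta\|\le1/4\},\qquad d=\dim\mathcal L=\binom{k-2}2m^2 .
$$

The matrix $G^0$ has the eigenvalue $1-k$ with multiplicity $m$, and its other eigenvalues equal $1$. Every $G\in\mathcal G$ is within $1/2$ of $G^0$ in operator norm. Hence $G$ is invertible, has exactly $m$ negative eigenvalues, and satisfies

$$
(4.10)\qquad \|G\|\le k,\qquad\|G^{-1}\|\le2,\qquad\operatorname{tr}G=0,\qquad\operatorname{tr}G^{-1}\ge\tfrac23(k-1)m-m\ge\tfrac12km .
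$$

Among the $n$ variables, select scalars $t_1,\dots,t_k$ and blocks $x^1,\dots,x^k$ of length $m$. Any remaining variables will be absent from the objective functions and zero in the test points. With $\mathbf 1$ the all-ones vector, put

$$
u^j=2x^j-t_j\mathbf 1,\qquad u=(u^1,\dots,u^k),\qquad a_j=2\,\mathbf 1^Tx^j+mt_j .
$$

For $G\in\mathcal G$, define

$$
f_G=u^TG^{-1}u+6\left[\sum_{j}(1-t_j)a_j+3m\Big(\sum_j(1-t_j)-1\Big)^2\right].
$$

**Lemma 4.8** *For every $G\in\mathcal G$, we have $0\le f_G\le21k^2m$ on $B$.*

**Proof** For $j\ge2$, the principal submatrix of $G$ on blocks $1$ and $j$ is

$$
\begin{bmatrix}0&-I\\-I&0\end{bmatrix}.
$$

It is its own inverse and has $m$ negative eigenvalues. Since $G$ also has exactly $m$, the Schur complement of this submatrix is positive definite. The block inversion formula therefore gives

$$
u^TG^{-1}u\ge-2(u^1)^Tu^j\qquad(j=2,\dots,k).
$$

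On $B$, the entries of $u^j$ have absolute value at most $2$, and their absolute values sum to at most $a_j\le3m$. Let $a=\min_ja_j$. Choosing $j\ge2$ so that $a\in\{a_1,a_j\}$, we obtain $u^TG^{-1}u\ge-4a$.

With $s=\sum_j(1-t_j)$, the expression in square brackets is at least $a(s+(s-1)^2)\ge3a/4$. Hence $f_G\ge0$. Finally, $f_G\le8km+18km+18k^2m\le21k^2m$. □

Given any quadratic $g$, set the unused variables to zero and express $g$ in the variables $(t,u)$. Let $A_g$ be the symmetric matrix of its part that is quadratic in $u$. Let $t^{(j)}$ have a zero in position $j$ and ones elsewhere, and put $b_g=\sum_jg(t^{(j)},0)$.

For a symmetric matrix $U$ of order $km$, define a point $w(U)$ of the $(x,Y)$-space by

$$
(4.11)\qquad g_L(w(U))=\frac1k\big(b_g+\langle A_g,U\rangle\big)\qquad\text{for all quadratics } g .
$$

This is well defined because the right side is linear in $g$ and equals $1$ for $g=1$.

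Let $E_j$ be the $km\times m$ matrix that inserts a vector as the $j$th block, and let $P_j=I-E_jE_j^T$. Fix

$$
0<\delta\le\frac1{9k^2},\qquad \sigma^2=\frac1{4\ln(24k/\delta)} .
$$

**Lemma 4.9** *If $0\preceq W_j\preceq P_j$ for $j=1,\dots,k$, then there is a symmetric $V$ with $\|V\|\le\delta/8$ such that*

$$
w\Big(\sigma^2\Big(\sum_jW_j+V\Big)\Big)\in QP^C .
$$

**Proof** Fix $j$. Let $\xi$ be a centered Gaussian vector with covariance $\sigma^2W_j$, and obtain $u$ by truncating each coordinate of $\xi$ to $[-1,1]$. Then $u$ is centered and its $j$th block is zero. Thus $(t^{(j)},u)$ represents a point of $B$. Put $U_j=\mathbb E\,uu^T$. Averaging over $j$ shows that $w(\sum_jU_j)\in QP^C$.

It remains to compare $U_j$ with $\sigma^2W_j$. Let $\tau=e^{-1/(4\sigma^2)}=\delta/(24k)$, so that $\Pr(|\xi_i|>1)\le\tau^2$ for every $i$. For a unit vector $v$, the Gaussian Poincaré inequality gives

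$$
\mathbb E\big(v^T(\xi-u)\big)^2\le\sigma^2\sum_iv_i^2\Pr(|\xi_i|>1)\le\sigma^2\tau^2 .
$$

By the Cauchy–Schwarz inequality, $\|U_j-\sigma^2W_j\|\le\sigma^2(2\tau+\tau^2)\le\sigma^2\delta/(8k)$. Summing over $j$ proves the lemma. □

For $G\in\mathcal G$, put

$$
W_j^G=\frac1{2k^2}\,GE_jE_j^TG .
$$

The diagonal blocks of $G$ vanish, so $P_jGE_j=GE_j$. Hence $0\preceq W_j^G\preceq P_j/2$. Also $\sum_jW_j^G=G^2/(2k^2)$. Let $V_G$ be given by Lemma 4.9 for these matrices, and define the test point

$$
w_G=w\Big(\sigma^2\Big(\frac{G^2}{2k^2}+V_G-\delta I\Big)\Big).
$$

**Lemma 4.10** *For every $G\in\mathcal G$, we have $w_G\in QP^+$ and $(f_G)_L(w_G)\le-\sigma^2\delta m/4$.*

**Proof** Without the term $-\delta I$, the point lies in $QP^C$. By (4.11), that term only lowers the diagonal entries of $Y$ that belong to $x^1,\dots,x^k$.

The argument of $w$ is positive semidefinite, since $G^2/(2k^2)\succeq I/(8k^2)$ and $\delta\le1/(9k^2)$. By (4.11), no square of an affine function cuts off $w_G$. So Lemma 2.1 gives $w_G\in QP^+$.

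For $g=f_G$ we have $b_g=0$ and $A_g=G^{-1}$. Thus (4.10) yields

$$
(f_G)_L(w_G)=\frac{\sigma^2}k\big(\langle G^{-1},V_G\rangle-\delta\operatorname{tr}G^{-1}\big)\le\frac{\sigma^2}k\Big(\frac{\delta km}4-\frac{\delta km}2\Big)=-\frac{\sigma^2\delta m}4 .
$$

□

### 4.2 Counting the Cutting Planes

The next lemma shows that a valid inequality cutting off $w_G$ nearly determines $G$.

**Lemma 4.11** *Let $\delta$ be sufficiently small in terms of $k$. If one valid quadratic cuts off both $w_G$ and $w_{G'}$, where $G,G'\in\mathcal G$, then*

$$
\|G-G'\|_1\le Cm\sqrt\delta .
$$

**Proof** Let $g$ be valid and cut off $w_G$. Since $b_g\ge0$, we have $A_g\ne0$. Scale $g$ so that $A=A_g$ has $\|A\|_1=1$, and put $b=b_g/\sigma^2$. We write $X\approx X'$ to mean $\|X-X'\|_1\le C\sqrt\delta$. Our first aim is to show that $A\approx\lambda G^{-1}$ for a scalar $\lambda$.

Whenever $0\preceq W_j\preceq P_j$ for all $j$, validity and Lemma 4.9 give

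$$
b+\sum_j\langle A,W_j\rangle\ge-\delta/8 .
$$

Since $g$ cuts off $w_G$,

$$
b+\sum_j\langle A,W_j^G\rangle\le9\delta/8 .
$$

Changing only the $j$th matrix and subtracting, we find

$$
(4.12)\qquad \langle A,W-W_j^G\rangle\ge-2\delta\qquad\text{whenever }0\preceq W\preceq P_j .
$$

Split $P_jAP_j=A^+-A^-$ into its positive and negative parts. In (4.12), let $W$ be $W_j^G$ plus half the orthogonal projection onto the range of $A^-$. This gives $\operatorname{tr}A^-\le4\delta$. Taking $W=0$ then gives $\langle A^+,W_j^G\rangle\le4\delta$, that is,

$$
\|(A^+)^{1/2}GE_j\|_2^2\le8k^2\delta .
$$

Since $\operatorname{tr}A^+\le1$ and $P_jGE_j=GE_j$, it follows that

$$
\|P_jAGE_j\|_1=\|(A^+-A^-)GE_j\|_1\le k\sqrt{8\delta}+4k\delta .
$$

This holds for every $j$. Hence $AG\approx\mathrm{diag}(X_1,\dots,X_k)$, where the $X_j$ are the diagonal blocks of $AG$. As $GAG$ is symmetric, the blocks of $G$ satisfy

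$$
G_{ij}X_j\approx X_i^TG_{ij}\qquad\text{for all } i,j .
$$

We apply this to the blocks that are fixed throughout $\mathcal G$.

* The blocks $G_{1j}=-I$ give $X_j\approx X_1^T$ for $j\ge2$.
* The block $G_{23}=-I$ gives $X_3\approx X_2^T$. Hence $X_j\approx X$ for all $j$, where $X=(X_1+X_1^T)/2$.
* The blocks $G_{2,3+s}=-I+O_s/12$ then give $O_sX\approx XO_s$ for $s=1,\dots,9$.

By Lemma 4.7, $X\approx\lambda I$ for some $\lambda$. Thus $AG\approx\lambda I$ and $A\approx\lambda G^{-1}$. Since $\|A\|_1=1$ and $\|G^{-1}\|_1\le2km$, we have $|\lambda|\ge1/(4km)$ for small $\delta$.

If $g$ also cuts off $w_{G'}$, then $A\approx\lambda'(G')^{-1}$ for some $\lambda'$. Multiplying $\lambda G^{-1}\approx\lambda'(G')^{-1}$ by $G$ on the left and by $G'$ on the right gives $\lambda G'\approx\lambda'G$.

The block $(1,2)$ of this relation shows that $m|\lambda-\lambda'|\le C\sqrt\delta$. Since $\|G\|_1\le k^2m$, we obtain $\lambda G'\approx\lambda G$. Dividing by $|\lambda|$ completes the proof. □

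**Theorem 4.12 (Uniform Estimate)** *For every $\eta>0$ there are $n_0$ and $\epsilon_0>0$ such that, for all $n\ge n_0$ and all $0<\epsilon\le\epsilon_0$,*

$$
\epsilon^{-(1/4-\eta)n^2}\ \le\ N^+(n,\epsilon)\ \le\ N^0(n,\epsilon)\ \le\ \epsilon^{-(1/4+\eta)n^2}.
$$

**Proof** *Lower bound.* Give $\mathcal G$ the uniform probability measure. We first bound the probability of a set that is small in trace norm.

Regard $\mathcal L$ as a Euclidean space with the Frobenius norm, and normalize volume so that its unit ball has volume one. Let $K_\infty$ and $K_1$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_1$ in $\mathcal L$. Let $\omega$ be the mean of $\|\cdot\|$ over the Euclidean unit sphere of $\mathcal L$.

A standard Gaussian element of $\mathcal L$ consists of a bounded number of Gaussian $m\times m$ blocks. Its expected operator norm is therefore at most $C\sqrt m$, while its expected Frobenius norm is at least $cm$. Hence $\omega\le C/\sqrt m$.

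Polar coordinates and Jensen's inequality give $\mathrm{vol}\,K_\infty\ge\omega^{-d}$. Urysohn's inequality bounds $(\mathrm{vol}\,K_1)^{1/d}$ by the spherical mean of the support function of $K_1$. This support function is at most $\|\cdot\|$, so $\mathrm{vol}\,K_1\le\omega^d$.

The set $\mathcal G$ is a translate of $\frac14K_\infty$. By Lemma 4.11, the matrices $G$ for which a given valid quadratic cuts off $w_G$ lie in a translate of $Cm\sqrt\delta\,K_1$. They are thus contained in an event of probability at most

$$
(4.13)\qquad \big(4Cm\omega^2\sqrt\delta\big)^d\le\big(C'\sqrt\delta\big)^d,
$$

where $C'$ depends only on $k$.

Now assume, as we may, that $\eta<1/4$. Choose $k\ge12$ with $(k-2)(k-3)/k^2>1-\eta$. Take the largest admissible $m$ with $k(m+1)\le n$. For large $n$, we then have $d\ge(1-\eta)n^2/2$.

Put $\delta=\epsilon^{1-\eta}$. For all $\epsilon$ below a threshold that depends only on $\eta$, the number $\delta$ is as small as the lemmas require, and

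$$
\epsilon<\frac{\sigma^2\delta}{84k^2},\qquad C'\sqrt\delta\le\epsilon^{(1-2\eta)/2}.
$$

By Lemmas 4.8 and 4.10, the first inequality gives (2.5) for $f_G$ and $w_G$. Lemma 2.2 and (4.13) now yield

$$
N^+(n,\epsilon)\ge\epsilon^{-(1-2\eta)(1-\eta)n^2/4}\ge\epsilon^{-(1/4-\eta)n^2}.
$$

*Upper bound.* Naszódi, Nazarov and Ryabogin [14] prove the following. If a convex body $K\subset\mathbb R^D$ has its centroid at the origin and $0<\theta<1/2$, then some polytope $P$ with at most $e^{O(D)}\theta^{-(D-1)/2}$ vertices satisfies $(1-\theta)K\subseteq P\subseteq K$.

Let $w_0$ be the Santaló point of $QP^C$, so that the polar of $QP^C-w_0$ has its centroid at the origin. Apply the result to this polar with $\theta=\epsilon/2$, and take polars again. We obtain a polytope $R$ with

$$
QP^C\subseteq R\subseteq w_0+(1+\epsilon)(QP^C-w_0).
$$

It has at most $(C/\epsilon)^{n(n+3)/4}$ facets, where $C$ is an absolute constant. Since $f_L(w_0)\le f_{\max}$, it is $\epsilon$-accurate. For large $n$ and small $\epsilon$, this gives the stated bound. □

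Finally, we verify that the exponent is only linear in $n$ once auxiliary variables are allowed. This follows from the familiar second-order accuracy of grid search (compare [10]). Let $0<\epsilon\le1$, let $1/h=\lceil\sqrt{3/\epsilon}\,\rceil$, and let $P$ be the convex hull of the points $(x,xx^T)$ with $x$ in the grid of mesh $h$ in $B$.

Put $\Sigma=\frac14\sum_i\max(Q_{ii},0)$. Rounding a minimizer to the grid, independently in each coordinate and without bias, raises the expected value of $f$ by at most $h^2\Sigma$. At the center of $B$, replacing the coordinates with $Q_{ii}>0$ by random bits raises it by exactly $\Sigma$. Hence $\Sigma\le f_{\max}-f_{\min}$.

Applying this to $f$ and $-f$, we see that the extreme values of $f_L$ on $P$ are within $h^2(f_{\max}-f_{\min})$ of $f_{\min}$ and $f_{\max}$. Since $h^2\le\epsilon(1-2h^2)$, the polytope $P+\epsilon(P-P)$ contains $QP^C$ and is $\epsilon$-accurate. It is described by linear equations in $(x,Y)$ and $3(1+1/h)^n=O(1/\epsilon)^{n/2}$ nonnegative auxiliary variables. The quadratic exponent in Theorems 3.5 and 4.12 thus comes from working in the variables $(x,Y)$ alone.
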